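# The Translucent Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters give unbiased estimates of the likelihood of a state-space model at a cost linear in the number of particles, but resampling makes these estimates discontinuous in the model parameters. Existing smooth filters give up unbiasedness, need quadratic time and transition densities, or are accurate only near a reference parameter. We construct a filter whose likelihood estimate is exactly unbiased and, for every fixed random seed, as smooth as the model. It needs only a simulator of the dynamics and works in any dimension. For models with exponentially decaying memory, $T$ time steps and $N\gtrsim T^2\log T$ particles, its expected cost is $O(NT)$ and its relative variance is $O(T/N)$. Its pathwise gradient is unbiased for the gradient of the filter's variational objective, and it estimates the score with mean squared error $O(T^3/N)$. By splicing short runs of the filter, we also obtain a smooth unbiased estimator whose relative error has gradient variance $O(T/N)$ at cost $O(NT)$, both up to powers of $\log T$.

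## 1 INTRODUCTION

The bootstrap particle filter was proposed by Gordon et al. (1993) for inference in nonlinear state-space models. It simulates $N$ trajectories and repeatedly resamples them according to their fit to the data. Its estimate $\hat Z(\theta)$ of the likelihood $Z(\theta)$ of $T$ observations satisfies
$$\mathbb E[\hat Z(\theta)]=Z(\theta).$$
The estimate costs $O(NT)$ and, for stable models, has relative variance $O(T/N)$ (Del Moral, 2004; Cérou et al., 2011). Unbiasedness is the basis of particle Markov chain Monte Carlo (Andrieu et al., 2010). It also makes $\mathbb E\log\hat Z$ a lower bound on the log-likelihood, which is used to train sequential latent variable models (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018).

However, $\hat Z$ is discontinuous in $\theta$ even when the random seed is fixed, because offspring counts are integers. Backpropagation misses the jumps and returns a biased gradient of the training objective. The works above accept this bias because the score-function correction is too noisy.

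Malik and Pitt (2011) obtained a continuous, though biased, filter for one-dimensional states by sorting and interpolating the particles. Higher dimensions have proved harder (Lee, 2008; Kantas et al., 2015). Corenflos et al. (2021) replaced resampling by regularized optimal transport, which is differentiable in any dimension but costs $O(N^2)$ per step and biases the likelihood. Lai et al. (2022) kept unbiasedness by reparameterizing a marginal particle filter, which costs $O(N^2)$ per step and evaluates transition densities. To our knowledge, it has remained open whether resampling can be unbiased and smooth at linear cost, with gradients that stay controlled over long horizons.

We answer this question affirmatively. Each particle carries an *opacity* in $[0,1]$, so that it fades in or out as $\theta$ varies. The opacity scales the particle's contribution to every estimate, but it is not a factor in the particle's own reproduction rate. As a result, the sensitivities created by successive resampling steps add up instead of multiplying. We call the algorithm the *translucent particle filter*.

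We prove three results. The filter is unbiased and smooth for every model with smooth positive potentials. Under a short-memory condition, its cost and variance have the same order as those of the bootstrap filter, and its gradient error is polynomial in $T$. Finally, short runs can be combined to make the gradient variance nearly linear in $T$.

### 1.1 Related Work

Independent branching with a random population size goes back to Crisan et al. (1999). Our notion of unbiased resampling is the usual one for weighted outputs; see Finke et al. (2026). The soft resampling of Karkus et al. (2018) still draws discrete ancestors and is not continuous.

Reweighting a run made at a reference parameter gives a smooth estimate, but its variance can grow exponentially in $T$ away from that parameter (Hürzeler and Künsch, 2001; Tan et al., 2024). Differentiating at the reference parameter gives the path-space score estimator (Ścibior and Wood, 2021), whose variance grows quadratically in $T$ (Poyiadjis et al., 2011). Linear growth can be obtained by smoothing methods that use transition densities or couplings (Olsson and Westerborn, 2017; Dau and Chopin, 2023). These methods estimate the score but do not supply a smooth likelihood estimate.

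Our splicing construction uses three existing ideas: independent filters on segments (Chan et al., 2016), sparse interaction (Whiteley et al., 2016), and randomized debiasing (Rhee and Glynn, 2015).

## 2 BACKGROUND

We describe a model through its driving noise. Let $\xi_1,\dots,\xi_T$ be independent variables in standard Borel spaces, with laws that do not depend on $\theta$. Let $\Theta\subseteq\mathbb R^p$ be open. A *model* is a sequence of measurable potentials $G_t(\theta,\xi_{1:t})>0$ that are $C^q$ in $\theta$, where $1\le q\le\infty$. We put
$$Z_t(\theta)=\mathbb E[G_1\cdots G_t],\qquad Z_0=1,\qquad Z=Z_T.$$
For a state-space model with simulator $X_t=F_t(\theta,X_{t-1},\xi_t)$, the potential $G_t=g_t(\theta,X_t)$ is the density of the $t$-th observation, and $Z$ is the likelihood. We charge unit cost for one simulator step, that is, for extending a stored path by one coordinate and evaluating its potential.

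Gradients are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_\xi|f(\theta,\xi)|$. Our quantitative results use the following condition.

**Condition (M).** There are $A,L>0$ and $\rho\in(0,1)$ such that, for all $\theta$, all $0\le l\le t\le T$ with $t\geq 1$, and all paths $\xi,\xi'$ of length $t$ that agree in their last $l$ coordinates,
$$|\log G_t(\xi)-\log G_t(\xi')|\le A\rho^l,\qquad |\nabla\log G_t(\xi)-\nabla\log G_t(\xi')|\le L\rho^l .$$

For example, suppose that the states lie in a bounded convex set, that $X_0$ is fixed, and that $F_t$ is a $\lambda$-contraction in $x$. Suppose also that $F_t$ and $\log g_t$ have uniformly bounded first and second derivatives in $(\theta,x)$. After $l$ common noise steps, two states differ by $O(\lambda^l)$ and their $\theta$-derivatives differ by $O((l+1)\lambda^l)$. Thus (M) holds for any $\rho\in(\lambda,1)$, whether or not a transition density exists.

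Throughout, $\kappa=e^{A/(1-\rho)}$. The constants $C,c>0$ may change from line to line and depend only on $A$ and $\rho$. Under (M), the potentials and their gradients are bounded in $\xi$ locally uniformly in $\theta$, so we may differentiate their integrals.

## 3 TRANSLUCENT PARTICLE FILTER

Fix once and for all a nonincreasing $C^\infty$ function $H:\mathbb R\to[0,1]$ with $H(x)+H(-x)=1$ that vanishes exactly on $[1,\infty)$. Put
$$\varepsilon=\frac1{2T},\qquad \varphi(v)=H\Big(\frac{v-1}{\varepsilon}\Big).$$
Then $\varphi=1$ on $[0,1-\varepsilon]$, $\varphi=0$ on $[1+\varepsilon,\infty)$, and $\int_0^\infty\varphi=1$.

Particles are indexed by a family tree. The labels of generation one are $1,\dots,N$, where $N\ge2$, and the children of a label $i$ are $(i,1),(i,2),\dots$. Each label $i$ of generation $t$ carries an independent copy of $\xi_t$ and an independent $U_i\sim\mathrm{Unif}(0,1)$. Let $\xi^i$ be the noise path along its ancestry. We also draw one independent path $\xi^*$ of length $T$.

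These variables form the *seed*. They do not depend on $\theta$ and are generated on first use. Given $\theta$, the filter runs as follows.

1. Give each label of generation one the opacity $a_i=1$.
2. At time $t$, let $I_t$ be the set of labels of generation $t$ with positive opacity, and compute
$$m_t=\frac1N\Big(G_t(\xi^*)+\sum_{i\in I_t}a_iG_t(\xi^i)\Big),\qquad r_i=\frac{G_t(\xi^i)}{m_t}.$$
3. If $t<T$, give the children of $i$ the opacities
$$a_{(i,j)}=a_i\,\varphi\Big(\frac{j-1+U_{(i,j)}}{r_i}\Big),\qquad j\ge1.$$

Only the indices $j\le\lceil(1+\varepsilon)r_i\rceil$ need to be examined, and all but possibly the last give children of positive opacity. The cost is therefore $O(\sum_t|I_t|)$.

Let $\Gamma_t=m_1\cdots m_t$, with $\Gamma_0=1$, and let $\alpha=N^{-T}$. We define the random measures
$$\gamma_t(f)=\frac{\Gamma_{t-1}}N\sum_{i\in I_t}a_if(\xi^i),\qquad \mu(f)=(1-\alpha)\gamma_T(G_Tf)+\alpha\,(G_1\cdots G_Tf)(\xi^*).$$
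The likelihood estimate is $\hat Z=\mu(1)$. The only role of $\xi^*$ is to keep $m_t$ and $\hat Z$ positive if the population dies out.

## 4 MAIN RESULTS

### 4.1 Unbiasedness and Smoothness

Our first result needs no stability assumption.

**Theorem 1.** *For every seed, $\hat Z$ is a positive $C^q$ function on $\Theta$. Locally in $\theta$, the measure $\mu$ consists of finitely many fixed atoms with $C^q$ weights. For every $\theta$ and every measurable $f\ge0$,*
$$\mathbb E[\mu(f)]=\mathbb E[G_1\cdots G_Tf].$$
*In particular, $\mathbb E\hat Z=Z$.*

Importance sampling without resampling also has these properties, but its relative variance typically grows exponentially in $T$. The next result shows that the translucent filter keeps the benefit of resampling.

### 4.2 Cost and Error over Long Horizons

**Theorem 2.** *Assume (M). There is $C_0=C_0(A,\rho)$ such that, for $N\ge C_0T^2\log(2T)$ and every $\theta$, the expected cost of the filter is at most $CNT$, and*
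$$\mathbb E\Big(\frac{\hat Z}{Z}-1\Big)^2\le\frac{CT}N,\tag{1}$$
$$\mathbb E\Big|\nabla\frac{\hat Z}{Z}\Big|^2+\mathbb E\big|\nabla\log\hat Z-\nabla\log Z\big|^2\le\frac{CL^2T^3}N.\tag{2}$$
*Moreover, $\mathbb E\,\nabla\log\hat Z=\nabla\,\mathbb E\log\hat Z$.*

Thus backpropagation gives an unbiased gradient of the filter's variational objective, with variance of order $1/N$. The dimensions of the state and the parameter enter only through the constants in (M).

### 4.3 Nearly Linear Gradient Variance

**Theorem 3.** *Assume (M) with known $A$ and $\rho$, and let $N\ge T\ge2$. There is an estimator $\tilde Z$ that is positive and $C^q$ on $\Theta$ for every seed. For every $\theta$, it has expected cost at most $CNT\log^6T$ and satisfies*
$$\mathbb E\tilde Z=Z,\qquad \mathbb E\Big(\frac{\tilde Z}{Z}-1\Big)^2\le\frac{CT}N,\qquad \mathbb E\Big|\nabla\frac{\tilde Z}{Z}\Big|^2\le\frac{CL^2T\log^2T}N.$$

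By Markov's inequality, with probability at least $1-\eta-CT/N$,
$$|\nabla\log\tilde Z-\nabla\log Z|^2\le \frac{CL^2T\log^2T}{\eta N}.$$
Up to logarithms, this is the order attained by particle smoothers that use transition densities. Here it is attained by the exact gradient of a smooth unbiased estimator that uses only the simulator.

## 5 STABILITY OF THE MODEL AND THE OPACITIES

The proof of Theorem 2 needs one lemma about the model and one about a single resampling step. For $1\le s\le t\le T$, define the *look-ahead function*
$$h_{s,t}(\xi_{1:s})=\mathbb E[G_s\cdots G_t\mid\xi_{1:s}].$$

Multiplying $G_t$ by a positive function of $\theta$ leaves all rates $r_i$ and all opacities unchanged. Replacing each $G_t$ by $G_tZ_{t-1}/Z_t$ therefore replaces $\mu$ by $\mu/Z$. The resulting *normalized* model is $C^1$, satisfies (M) with the same constants, and has $Z_t\equiv1$.

**Lemma 1.** *For a normalized model satisfying (M), there is $\sigma=\sigma(A,\rho)\in(0,1)$ such that*
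$$\kappa^{-1}\le h_{s,t}\le\kappa,\qquad \|\nabla\log h_{s,t}\|\le CL,$$
*and, for $s<t$, $\|h_{s,t}-h_{s,t-1}\|\le C\sigma^{t-s}$.*

The proof, given in the Appendix, uses the coupling for chains with long memory of Bressaud et al. (1999).

Let $\mathcal F_s$ be generated by $\xi^*$ and the seeds of the first $s$ generations. Given $\mathcal F_s$, the opacities and new noise variables of generation $s+1$ are all independent.

**Lemma 2.** *Given $\mathcal F_s$, a particle $i\in I_s$ has on average $(1+\varepsilon)r_i$ children in $I_{s+1}$, and*
$$\sum_j\mathbb E[a_{(i,j)}\mid\mathcal F_s]=a_ir_i,\tag{3}$$
$$\sum_j\mathbb E\big[|\nabla a_{(i,j)}|^2\mid\mathcal F_s\big]\le r_i\Big((1+\varepsilon)|\nabla a_i|^2+\frac C\varepsilon a_i^2|\nabla\log r_i|^2\Big).\tag{4}$$

*Proof.* Put $v_j=(j-1+U_{(i,j)})/r_i$. For every measurable $\psi\ge0$,
$$\sum_j\mathbb E[\psi(v_j)\mid\mathcal F_s]=r_i\int_0^\infty\psi.$$
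This gives the count and (3). Next,
$$\nabla a_{(i,j)}=\varphi(v_j)\nabla a_i-a_iv_j\varphi'(v_j)\nabla\log r_i.$$
We have $-2\int v\varphi\varphi'=\int\varphi^2\le1$ and $\int v^2(\varphi')^2\le C/\varepsilon$. Expand the square and integrate. The cross term is at most
$$a_i|\nabla a_i||\nabla\log r_i|\le\varepsilon|\nabla a_i|^2+\frac{a_i^2|\nabla\log r_i|^2}{4\varepsilon},$$
which proves (4). $\square$

Equation (4) explains the design of the filter. If $r_i$ were proportional to the full weight $a_iG_t(\xi^i)$, as in ordinary resampling, the factor $1/\varepsilon$ would multiply $|\nabla a_i|^2$ at every step. The factor $1/\varepsilon$ itself cannot be avoided by another offspring rule with the same overhead, as we prove in the Appendix.

**Proposition 1.** *Let $0<\varepsilon\le1/6$. Let $a_j:[1/2,1]\to[0,1]$ be a random finite family of $C^1$ functions such that, for all $r$,*
$$\mathbb E\sum_ja_j(r)=r,\qquad \mathbb E\#\{j:a_j(r)>0\}\le(1+\varepsilon)r.$$
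*Then $\int_{1/2}^1\mathbb E\sum_ja_j'(r)^2\,dr\ge1/(72\varepsilon)$.*

## 6 PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* We show by induction on the generation that each opacity is $C^q$, and that only finitely many opacities are not identically zero on a given compact subset of $\Theta$. Suppose this holds in generation $t$. Then $m_t$ is positive and $C^q$, so each $r_i$ is positive, $C^q$ and bounded on compact sets. Since $\varphi$ is smooth and vanishes beyond $1+\varepsilon$, the claim holds in generation $t+1$. This proves the smoothness statements. The term involving $\xi^*$ makes $\hat Z$ positive.

Since $\Gamma_sr_i=\Gamma_{s-1}G_s(\xi^i)$, equation (3) gives
$$\mathbb E[\gamma_{s+1}(f)\mid\mathcal F_s]=\gamma_s\big(G_s\,\mathbb E[f\mid\xi_{1:s}]\big).\tag{5}$$
Iterating yields $\mathbb E\gamma_T(G_Tf)=\mathbb E[G_1\cdots G_Tf]$. The variable $(G_1\cdots G_Tf)(\xi^*)$ has the same mean. $\square$

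*Proof of Theorem 2.* We normalize the model, fix $\theta$, and take $C_0$ large. Since $G_t=h_{t,t}$, Lemma 1 gives $\kappa^{-1}\le G_t\le\kappa$ and $\|\nabla\log G_t\|\le CL$. We will often use
$$0\le a_i\le1,\qquad\sum_{i\in I_t}a_ir_i\le N.\tag{6}$$

**Step 1: deterministic bounds.** We have $m_t\ge1/(\kappa N)$, so $r_i\le\kappa^2N$. Each particle thus has at most $2r_i+1\le N^2$ children. By (6), the total opacity grows by at most $2N$ per step, so it is at most $2NT$. It follows that $N^{-2}\le m_t\le N$.

Put $y_t=\sum_{i\in I_t}|\nabla a_i|$. Labels of opacity zero have zero gradient, because opacities are nonnegative. Differentiating the definitions gives
$$|\nabla\log m_t|\le C(y_t+LNT),\qquad y_{t+1}\le N^C(y_t+L),\qquad y_1=0.$$
Also $\hat Z\ge(\kappa N)^{-T}$. Let $w_i$ denote the weights of $\mu$. Then each of
$$|I_t|,\quad \hat Z,\quad \frac1{\hat Z},\quad \frac{y_t}L,\quad\frac{|\nabla\log m_t|}L,\quad\frac{|\nabla\Gamma_t|}L,\quad \frac1L\sum_i|\nabla w_i|\tag{7}$$
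is at most $N^{CT}$, for all seeds and all $\theta$. These bounds justify every interchange of gradient and expectation below. In particular, they prove the last assertion of the theorem.

**Step 2: a good event.** Put $W_t=\gamma_t(G_t)$, $W_0=1$, and
$$\Delta_s(f)=\gamma_s(f)-\mathbb E[\gamma_s(f)\mid\mathcal F_{s-1}].$$
By (5), the following identities hold as functions of the parameter:
$$W_t-1=\sum_{s\le t}\Delta_s(h_{s,t}),\qquad W_t-W_{t-1}=\sum_{s\le t}\Delta_s(f_{s,t}).\tag{8}$$
Here $f_{s,t}=h_{s,t}-h_{s,t-1}$ for $s<t$, and $f_{t,t}=h_{t,t}$. Lemma 1 gives $\|f_{s,t}\|\le C\sigma^{t-s}$ and $\|\nabla f_{s,t}\|\le CL$.

Let $\mathcal E_t\in\mathcal F_t$ be the event that, at the fixed $\theta$,
$$|W_u-1|\le\tfrac14\quad\text{and}\quad|W_u-W_{u-1}|\le T^{-1/2}\qquad\text{for all }1\le u\le t.$$
We have $\Gamma_t=W_t+e_t$, where $e_t=\Gamma_{t-1}G_t(\xi^*)/N$ and $e_0=0$. By induction, on $\mathcal E_t$,
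$$\tfrac12\le\Gamma_u\le2,\qquad|\Gamma_u-\Gamma_{u-1}|\le CT^{-1/2}\qquad(1\le u\le t).\tag{9}$$

Given $\mathcal F_{s-1}$, the variable $\gamma_s(f)$ is a sum of independent terms. On $\mathcal E_{s-1}$, each term is bounded by $2\|f\|/N$, and by (3) and (6) their second moments sum to at most $4\|f\|^2/N$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get on $\mathcal E_{s-1}$
$$\mathbb E[e^{\lambda\Delta_s(f)}\mid\mathcal F_{s-1}]\le e^{4\lambda^2\|f\|^2/N}\qquad\text{when }|\lambda|\|f\|\le N/2.$$

Multiply the $s$-th term of each sum in (8) by $\mathbf 1_{\mathcal E_{s-1}}$. These *stopped sums* agree with the original ones on $\mathcal E_{t-1}$. For $|\lambda|\le cN$, their moment generating functions are at most $e^{C\lambda^2T/N}$ and $e^{C\lambda^2/N}$, respectively. Chernoff's bound with $\lambda=\pm cN/T$ and $\lambda=\pm cN/\sqrt T$ gives $\mathbb P(\mathcal E_{t-1}\setminus\mathcal E_t)\le4e^{-cN/T}$.

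For large $C_0$, the ratio $N/\log N$ exceeds any prescribed multiple of $T^2$. Hence, for any fixed constant $C$, we can arrange that
$$N^{CT}\,\mathbb P(\mathcal E_T^c)\le4TN^{CT}e^{-cN/T}\le1/N.\tag{10}$$

**Step 3: variance and cost.** The first stopped sum has second moment at most $CT/N$. The term of $\hat Z$ involving $\xi^*$ is at most $(\kappa/N)^T\le\kappa/N$, and its gradient is at most $CLT(\kappa/N)^T\le CL/N$. Together with (7) and (10), this proves (1).

Let $K_s(f)=\Gamma_{s-1}N^{-1}\sum_{i\in I_s}f(\xi^i)$. For $s<t$, the count in Lemma 2 gives
$$\mathbb E[K_{s+1}(h_{s+1,t})\mid\mathcal F_s]=(1+\varepsilon)K_s(h_{s,t}).$$
Thus $\mathbb EK_t(G_t)\le(1+\varepsilon)^T\le2$. On $\mathcal E_T$ we have $|I_t|\le2\kappa NK_t(G_t)$. By (7) and (10), $\mathbb E|I_t|\le CN$, which bounds the cost.

**Step 4: gradients.** Define $V_s(f)=\Gamma_{s-1}N^{-1}\sum_{i\in I_s}|\nabla a_i|^2f(\xi^i)$ and
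$$\mathsf V=\max_t\mathbb E[V_t(1);\mathcal E_{t-1}],\quad \mathsf B=\max_t\mathbb E[|\nabla\Gamma_t|^2;\mathcal E_t],\quad \mathsf D=\max_t\mathbb E[|\nabla\log m_t|^2;\mathcal E_t].$$
All three are finite by Step 1. We bound each in terms of the others.

We have $|\nabla\log r_i|\le CL+|\nabla\log m_s|$ for $i\in I_s$. For $s<t$, equations (4), (6) and (9) then give
$$\mathbb E[V_{s+1}(h_{s+1,t});\mathcal E_s]\le(1+\varepsilon)\,\mathbb E[V_s(h_{s,t});\mathcal E_{s-1}]+\frac C\varepsilon(L^2+\mathsf D).$$
Since $V_1=0$, $h_{t,t}\ge\kappa^{-1}$ and $\varepsilon=1/(2T)$, iteration yields
$$\mathsf V\le CT^2(L^2+\mathsf D).\tag{11}$$

Given $\mathcal F_{s-1}$, the vector $\nabla\Delta_s(f)$ is the centered sum of the independent vectors $\nabla(\Gamma_{s-1}a_if(\xi^i)/N)$. We bound its variance by the sum of their second moments. The product rule, (3), (6) and (9) give
$$\mathbb E[|\nabla\Delta_s(f)|^2;\mathcal E_{s-1}]\le\frac CN\Big(\|f\|^2(\mathsf V+\mathsf B)+\|\nabla f\|^2\Big).\tag{12}$$
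Now differentiate (8), and then insert the indicators $\mathbf 1_{\mathcal E_{s-1}}$. The resulting martingale increments are orthogonal, so
$$\mathbb E[|\nabla W_t|^2;\mathcal E_{t-1}]\le\frac{CT}N(\mathsf V+\mathsf B+L^2),\tag{13}$$
$$\mathbb E[|\nabla W_t-\nabla W_{t-1}|^2;\mathcal E_{t-1}]\le\frac CN(\mathsf V+\mathsf B+TL^2).\tag{14}$$
In (14) we used $\sum_s\|f_{s,t}\|^2\le C$. We also have $\mathbb E[|\nabla e_t|^2;\mathcal E_{t-1}]\le C(\mathsf B+L^2)/N^2$.

Since $\Gamma_t=W_t+e_t$, equation (13) gives $\mathsf B\le CT(\mathsf V+\mathsf B+L^2)/N$. We absorb the term in $\mathsf B$ and apply (11):
$$\mathsf B\le\frac{CT^3}N(L^2+\mathsf D).\tag{15}$$

Finally,
$$\nabla\log m_t=\frac{\nabla\Gamma_t-\nabla\Gamma_{t-1}}{\Gamma_t}-\frac{\Gamma_t-\Gamma_{t-1}}{\Gamma_t\Gamma_{t-1}}\nabla\Gamma_{t-1}.$$
Applying (9) and (14), and then (11) and (15), we find
$$\mathsf D\le\frac CN(\mathsf V+\mathsf B+TL^2)+\frac{C\mathsf B}T\le\frac{CT^2}N(L^2+\mathsf D).$$
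For large $C_0$, the last coefficient is at most $1/2$. Therefore
$$\mathsf D\le L^2,\qquad\mathsf V\le CL^2T^2,\qquad\mathsf B\le CL^2T^3/N.\tag{16}$$
Equation (13) and Step 3 now give $\mathbb E[|\nabla\hat Z|^2;\mathcal E_T]\le CL^2T^3/N$. On $\mathcal E_T$ we have $\hat Z\ge1/3$, and on its complement we use (7) and (10). This proves (2). $\square$

The same proof gives a bound that we need below. Let $f(\theta,\xi_{1:T})$ be $C^1$ in $\theta$, with $\|f\|$ and $\|\nabla f\|$ locally bounded. Under the hypotheses of Theorem 2, the measure $\bar\mu=\mu/Z$ satisfies
$$\mathbb E\,\bar\mu(f)^2\le C\|f\|^2,\qquad\mathbb E|\nabla\bar\mu(f)|^2\le C\big(L^2T^2\|f\|^2+\|\nabla f\|^2\big).\tag{17}$$
The first inequality follows from (1). For the second, normalize the model and write
$$\gamma_T(G_Tf)=\mathbb E[G_1\cdots G_Tf]+\sum_s\Delta_s(h^f_s),\qquad h^f_s=\mathbb E[G_s\cdots G_Tf\mid\xi_{1:s}].$$
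Lemma 1 gives $\|h_s^f\|\le\kappa\|f\|$. It also bounds the gradients of $h^f_s$ and of the leading term by $C(LT\|f\|+\|\nabla f\|)$. Now apply (12) and (16) on $\mathcal E_T$, apply (7) and (10) on its complement, and treat the term involving $\xi^*$ as in Step 3.

*Proof of Theorem 3.* It suffices to construct a positive, $C^q$, unbiased estimator of expected cost at most $CT^2\log^6T$ such that
$$\mathbb E(\tilde Z/Z)^2\le C,\qquad\mathbb E|\nabla(\tilde Z/Z)|^2\le CL^2\log^2T.\tag{18}$$
The bounds (7) will allow differentiation under the expectation, so $\nabla(\tilde Z/Z)$ is centered. Averaging $\lceil N/T\rceil$ independent copies then proves the theorem.

**Step 1: a block model.** Put $\delta=T^{-2}$, and let $k$ be the least integer with $(1+A)T\rho^k\le\delta$. Then $1\le k\le C\log T$. Divide time into consecutive blocks $1,\dots,B$ of length $k$, the last possibly shorter. Write $x_b$ for the noise in block $b$, and fix a deterministic reference path.

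For $t$ in block $b$, let $G_t^0$ be $G_t$ with all coordinates before block $b$ replaced by reference values. Let $G_t^1$ be $G_t$ with only the coordinates before block $b-1$ replaced. Define
$$\Psi_b(x_b)=\prod_{t\in b}G_t^0,\qquad J_b(x_{b-1},x_b)=\prod_{t\in b}\frac{G_t^1}{G_t^0},\qquad R=\sum_t\log\frac{G_t}{G_t^1}.$$
Then $J_1=1$, and (M) gives
$$\kappa^{-1}\le J_b\le\kappa,\qquad\|R\|\le\delta,\qquad\|\nabla R\|\le L\delta.$$
Put $z_b=\mathbb E\Psi_b$ and $Z^1=\mathbb E\prod_b\Psi_bJ_b=\mathbb E[G_1\cdots G_Te^{-R}]$.

**Step 2: the estimator.** The model $(G_t^0)_{t\in b}$ satisfies (M). For each block, run $T$ independent translucent filters on this model, each with $n=\lceil C_0k^3\rceil$ particles. Call their output measures $\mu_{b,1},\dots,\mu_{b,T}$.

For $b\ge2$, give each run in block $b$ a list of $\Lambda$ independent uniform links to runs in block $b-1$. The constant $\Lambda=\Lambda(A,\rho)$ is chosen below. A *route* $(i_B,\dots,i_1)$ starts at a uniform run in block $B$ and repeatedly follows a uniformly chosen link. Define
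$$\tilde Z^1=\mathbb E_{\rm route}\int\prod_bJ_b(x_{b-1},x_b)\prod_b\mu_{b,i_b}(dx_b),$$
where only the route is averaged.

This quantity is computed exactly by a forward recursion. Set $u_{1,i}=1$ and
$$u_{b,i}(x)=\frac1\Lambda\sum_{\text{links }i\to j}\int J_b(x',x)\,u_{b-1,j}(x')\,\mu_{b-1,j}(dx').$$
Then $\tilde Z^1=T^{-1}\sum_i\mu_{B,i}(u_{B,i})$. Linked runs are independent and each has at most $Cn$ atoms on average, so one link has expected cost at most $Ckn^2$. The total expected cost is at most $CT^2k^6$.

To remove the truncation bias, draw an independent Bernoulli variable $\beta$ of mean $T^{-2}$. If $\beta=1$, run a filter $\mu$ on the full model with $\lceil C_0T^3\rceil$ particles. The expected cost of this, including the evaluation of $R$ at its atoms, is at most $CT^2$. Set
$$\tilde Z=e^{-\delta}\tilde Z^1+\beta T^2\,\mu\big(1-e^{-\delta-R}\big).\tag{19}$$
The links and $\beta$ are part of the seed. By Theorem 1 and $\|R\|\le\delta$, the estimator is positive and $C^q$. Its mean is $e^{-\delta}Z^1+(Z-e^{-\delta}Z^1)=Z$.

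**Step 3: two routes.** Fix two routes, and let $S$ be the set of blocks in which they use the same run. Let $X$ and $X'$ be their integrals divided by $Z^1$. Given the shared runs, $X$ and $X'$ are independent, with common mean
$$Y_S=\int p_S(x_S)\prod_{b\in S}\bar\mu_b(dx_b),\qquad p_S(x_S)=\frac{\prod_{b\in S}z_b}{Z^1}\,\mathbb E\Big[\prod_bJ_b\prod_{b\notin S}\Psi_b\;\Big|\;x_S\Big].$$
Here $\bar\mu_b$ is the shared run divided by $z_b$, and $Y_\emptyset=1$. The same holds for the gradients, so
$$\mathbb E[XX']=\mathbb EY_S^2,\qquad\mathbb E\langle\nabla X,\nabla X'\rangle=\mathbb E|\nabla Y_S|^2.$$
We prove in the Appendix that
$$\|p_S\|\le\kappa^{4|S|},\qquad\|\nabla\log p_S\|\le CLk|S|.\tag{20}$$

The product rule splits $\nabla Y_S$ into $|S|+1$ terms. The term that differentiates $p_S$ is at most $\|\nabla p_S\|\prod_{b\in S}\bar\mu_b(1)$. For the term that differentiates $\bar\mu_b$, condition on the other runs and apply (17) to the function
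$$f_b=\int p_S\prod_{b'\in S\setminus\{b\}}d\bar\mu_{b'},$$
frozen at the current parameter. This function satisfies $\|f_b\|\le\kappa^{4|S|}\prod_{b'\ne b}\bar\mu_{b'}(1)$. The runs are independent and $\mathbb E\bar\mu_b(1)^2\le C$. Absorbing powers of $|S|$, we obtain $K=K(A,\rho)\ge1$ such that
$$\mathbb EY_S^2\le K^{|S|},\qquad\mathbb E|\nabla Y_S|^2\le L^2k^2K^{|S|}.\tag{21}$$

**Step 4: overlap of the routes.** Take $\Lambda=\lceil2K\rceil$, and average over the links and over two independent routes. Routes that are apart in one block meet in the next with probability $1/T$. Routes that are together stay together with probability at most $1/\Lambda+1/T$.

Let $O_j$ be the number of shared runs among the first $j$ blocks visited. Let $P_j$ and $P_j'$ be the expectations of $K^{O_j}$ restricted to the events that the routes are apart and together, respectively, in the $j$-th such block. Then
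$$P_{j+1}\le P_j+P_j',\qquad P_{j+1}'\le\frac KT(P_j+P_j')+\frac12P_j'.$$
Thus $P_j+2P_j'$ grows by a factor of at most $1+2K/T$ per block, and it starts at no more than $1+2K/T$. Since $B\le T$, we get $\mathbb EK^{|S|}\le e^{2K}$. By (21),
$$\mathbb E(\tilde Z^1/Z^1)^2\le C,\qquad\mathbb E|\nabla(\tilde Z^1/Z^1)|^2\le CL^2k^2.$$

**Step 5: conclusion.** Let $Q$ be the path law with density $G_1\cdots G_T/Z$. Then $Z^1/Z=\mathbb E_Qe^{-R}\le e^\delta$, and
$$\nabla\frac{Z^1}Z=-\mathbb E_Q[e^{-R}\nabla R]+\mathrm{Cov}_Q\Big(e^{-R},\sum_t\nabla\log G_t\Big).$$
This vector has norm at most $CLT\delta\le CL$. Hence the first term of (19) satisfies (18).

For the second term, apply (17) with $f=1-e^{-\delta-R}$, for which $\|f\|\le2\delta$ and $\|\nabla f\|\le L\delta$. Since $\mathbb E(\beta T^2)^2=T^2$, its contributions to (18) are at most $CT^2\delta^2\le C$ and $CL^2T^4\delta^2=CL^2$. $\square$

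## 7 CONCLUSION

Resampling can be exactly unbiased and smooth in the parameters at linear expected cost, in any dimension and without transition densities. For models with short memory, the resulting gradients have polynomial variance, and splicing makes this variance nearly linear in the horizon.

The cost and error bounds rely on Condition (M), which requires log-potentials of bounded oscillation. Their constants can be large, and we have not tested the estimators empirically. Two questions remain: whether the bounds extend to unbounded potentials, and whether the guarantee of Theorem 3 can be achieved without knowing the memory length.

## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72.

Bressaud, X., Fernández, R., and Galves, A. (1999). Decay of correlations for non-Hölderian dynamics: a coupling approach. *Electron. J. Probab.*, 4.

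Cérou, F., Del Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47.

Chan, H. P., Heng, C.-W., and Jasra, A. (2016). Theory of segmented particle filters. *Adv. Appl. Probab.*, 48.

Corenflos, A., Thornton, J., Deligiannidis, G., and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.

Crisan, D., Del Moral, P., and Lyons, T. (1999). Discrete filtering using branching and interacting particle systems. *Markov Process. Related Fields*, 5.

Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.*, 51.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Finke, A., Johansen, A. M., Lee, A., and Murray, L. M. (2026). Resampling in conditional SMC algorithms. arXiv:2606.25603.

Gordon, N., Salmond, D., and Smith, A. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F*, 140.

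Hürzeler, M. and Künsch, H. R. (2001). Approximating and maximising the likelihood for a general state-space model. In *Sequential Monte Carlo Methods in Practice*. Springer.

Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J., and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci.*, 30.

Karkus, P., Hsu, D., and Lee, W. S. (2018). Particle filter networks with application to visual localization. *CoRL*.

Lai, J., Domke, J., and Sheldon, D. (2022). Variational marginal particle filters. *AISTATS*.

Le, T. A., Igl, M., Rainforth, T., Jin, T., and Wood, F. (2018). Auto-encoding sequential Monte Carlo. *ICLR*.

Lee, A. (2008). *Towards smooth particle filters for likelihood estimation with multivariate latent variables*. MSc thesis, University of British Columbia.

Maddison, C. J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y. W. (2017). Filtering variational objectives. *NeurIPS*.

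Malik, S. and Pitt, M. K. (2011). Particle filters for continuous likelihood evaluation and maximisation. *J. Econometrics*, 165.

Naesseth, C., Linderman, S., Ranganath, R., and Blei, D. (2018). Variational sequential Monte Carlo. *AISTATS*.

Olsson, J. and Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*, 23.

Poyiadjis, G., Doucet, A., and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63.

Ścibior, A. and Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv preprint.

Tan, K., Hooker, G., and Ionides, E. L. (2024). Accelerated inference for partially observed Markov processes using automatic differentiation. arXiv preprint.

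Whiteley, N., Lee, A., and Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 22.

## A APPENDIX

### A.1 Proof of Lemma 1

Let $Q_t$ be the law on full paths with density $G_1\cdots G_t$. Give two different pasts the same future. Then (M) shows that $h_{s,t}(\xi)/h_{s,t}(\xi')\le\kappa$. Since $\mathbb E_{Q_{s-1}}h_{s,t}=1$, we obtain $\kappa^{-1}\le h_{s,t}\le\kappa$.

We next prove a forgetting estimate. Suppose that a scalar or vector function $f(\xi_{1:u})$ varies by at most $D\rho^l$ between paths that agree in their last $l$ coordinates. We claim that, for all $t$ and all $s\le u$,
$$\operatorname{osc}\,\mathbb E_{Q_t}[f\mid\xi_{1:s}]\le CD\sigma^{u-s},\tag{22}$$
where $\operatorname{osc}$ denotes the diameter of the range.

Under $Q_t$, the conditional density of $\xi_{v+1}$ given the past is proportional to $h_{v+1,t}$, or is constant if $v\ge t$. For two pasts that agree in their last $l$ coordinates, (M) bounds the ratio of these conditional densities below by $q_l=\kappa^{-2\rho^l}$.

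We can therefore couple two continuations using a counter that starts at zero at time $s$. From the value $l$, with probability $q_l$ we make the next coordinates equal and increase the counter. Otherwise we reset it to zero. Starting from zero, the counter never returns with probability $\prod_lq_l=\kappa^{-2/(1-\rho)}>0$. Its first return takes $l+1$ steps with probability at most $1-q_l\le C\rho^l$.

Hence, for a small $\lambda=\lambda(A,\rho)>0$, the return time $\tau_1$ satisfies $\mathbb E[e^{\lambda\tau_1};\tau_1<\infty]\le1-c$. Summing over the number of returns shows that the number of steps $\tau$ until the last reset has $\mathbb Ee^{\lambda\tau}\le C$. At time $u$, the paths agree in at least their last $(u-s-\tau)_+$ coordinates. With $\sigma=\max(\rho,e^{-\lambda})$, we have $\mathbb E\rho^{(u-s-\tau)_+}\le C\sigma^{u-s}$. This proves (22).

For $s<t$, the ratio $h_{s,t}/h_{s,t-1}=\mathbb E_{Q_{t-1}}[G_t\mid\xi_{1:s}]$ has mean one under $Q_{t-1}$. Applying (22) with $f=G_t$ and $D=\kappa A$ gives $\|h_{s,t}-h_{s,t-1}\|\le C\sigma^{t-s}$.

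Finally,
$$\nabla\log h_{s,t}=\sum_{u=s}^t\mathbb E_{Q_t}[\nabla\log G_u\mid\xi_{1:s}]$$
has oscillation at most $CL$ by (22). It remains to bound its mean. Differentiating $Z_t=Z_{s-1}=1$ gives
$$\mathbb E_{Q_t}\nabla\log h_{s,t}=-\sum_{u<s}\big(\mathbb E_{Q_t}-\mathbb E_{Q_{s-1}}\big)\nabla\log G_u.$$
On the first $u$ coordinates, the density of $Q_t$ with respect to $Q_{s-1}$ is $h_{u,t}/h_{u,s-1}$. By the previous paragraph, this is within $C\sigma^{s-u}$ of one. Since $\nabla\log G_u$ has oscillation at most $L$, the sum has norm at most $CL$. $\square$

### A.2 Proof of Equation (20)

Let $\pi_b$ be the law of $x_b$ tilted by $\Psi_b/z_b$, and let $Q^1\propto\prod_bJ_b\prod_b\pi_b$. Then $p_S$ is the density of the $S$-marginal of $Q^1$ with respect to $\prod_{b\in S}\pi_b$. At most $2|S|$ of the factors $J_b$ depend on $x_S$, and each lies in $[\kappa^{-1},\kappa]$. Thus $\sup p_S/\inf p_S\le\kappa^{4|S|}$, which gives the first bound.

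Put $\Phi=\sum_t\nabla\log G_t^1$. Differentiating the definition of $p_S$ gives
$$\nabla\log p_S=\mathbb E_{Q^1}[\Phi\mid x_S]-\mathbb E_{Q^1}\Phi-\sum_{b\in S}\big(\nabla\log\Psi_b(x_b)-\mathbb E_{\pi_b}\nabla\log\Psi_b\big).$$
The last sum has norm at most $Lk|S|$ by (M). It remains to show that changing one block $x_b$, with $b\in S$, changes $\mathbb E_{Q^1}[\Phi\mid x_S]$ by at most $CLk$.

Given $x_S$, the maximal intervals of blocks outside $S$ are independent. Only the intervals adjacent to $b$ are affected by the change. The interval to the right of $b$ is a Markov chain started from $x_b$. Its kernels are proportional to $J_j(x,y)\psi_j(y)\pi_j(dy)$, where $\psi_j$ does not depend on $x_b$.

For any two values of $x$, these kernels have density ratio at least $\kappa^{-4}$. Two copies of the chain can thus be merged with probability at least $\kappa^{-4}$ at each step, so they differ in at most $\kappa^4$ blocks on average. The same argument, read backward, applies to the interval on the left.

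Each differing block affects at most $2k$ terms of $\Phi$, and each term changes by at most $L$. The conditional mean therefore changes by at most $2(1+2\kappa^4)Lk$. $\square$

### A.3 Proof of Proposition 1

The hypotheses give $\mathbb E\sum_ja_j(1-a_j)\le\varepsilon r$ at every $r$. Let $\chi(a)=3a^2-2a^3$, so that $|\chi(a)-a|\le a(1-a)$ and $\chi'(a)=6a(1-a)$. Then
$$\mathbb E\sum_j\big(\chi(a_j(1))-\chi(a_j(\tfrac12))\big)\ge(1-\varepsilon)-\frac{1+\varepsilon}2\ge\frac14.$$
Let $\mathcal J=\int_{1/2}^1\mathbb E\sum_j(a_j')^2\,dr$. By the fundamental theorem of calculus and the Cauchy–Schwarz inequality, the left side is at most
$$6\Big(\int_{1/2}^1\mathbb E\sum_ja_j^2(1-a_j)^2\,dr\Big)^{1/2}\mathcal J^{1/2}\le6\sqrt{\varepsilon\mathcal J/8},$$
where we used $a(1-a)\le1/4$. Hence $\mathcal J\ge1/(72\varepsilon)$. $\square$
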